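\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\newtheorem{lemm}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{theor}{Theorem}
\newtheorem{corol}{Corollary}
\newtheorem{propo}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{probl}{Problem}
\newtheorem{examp}{Example}
\newcommand{\K}{\mathcal K}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{An Entropy Formula for the Update Rate of\\ Linear Distributed Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how often a linear distributed controller must act on new measurements to track an arbitrary class of continuous targets, with no exosystem assumed. Single-integrator agents run identical, predetermined linear controllers on a fixed undirected weighted network. Only bounds $0<a<b$ on the spectrum of its pinned Laplacian are known. Each update passes one noise-free linear functional of an agent's past relative error to its input. Order, gains, memory, and update instants are unrestricted. Tracking means that the time-averaged squared error vanishes uniformly over targets and networks. We prove that the infimal average update rate is exactly $h/R$, where $h$ is a log-determinant entropy of the target class and $R=\log[(\sqrt b+\sqrt a)/(\sqrt b-\sqrt a)]$. Furthermore, a single controller of finite rate works for all spectral bounds if and only if $h=0$, and then $o(T)$ updates in time $T$ suffice. In particular, one controller tracks each polynomial on every network in time average. In contrast, the unit sinusoids with frequencies in a compact set can be tracked at finite rate if and only if that set has measure zero.
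\end{abstract}

\section{Introduction}

Which motions can a network follow if its linear controllers may grow without limit? The internal model principle \cite{francis,wieland} treats targets generated by a given finite-dimensional exosystem. Chen \cite{chen} posed the problem for a general smooth target and proposed a controller that activates integral states one at a time, up to a prescribed maximum. Its error converges to zero when the target derivative matching the final order does. This suggests allowing new integrals of the error to enter the input forever, and asking which targets then become trackable and how frequently new integrals are needed. Some such cost must be counted, because a growing proportional gain already tracks all targets whose velocities obey a known growth bound.

Sharp answers are available for finite-dimensional models. In discrete time, consensusability is governed by the product of the unstable eigenvalues and by the Laplacian eigenratio \cite{you}. A dynamic filter raises the admissible product to $\exp R$ \cite{gu}, where
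\begin{align}
R=R(a,b)\triangleq\log\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}
\label{eq:R}
\end{align}
and $[a,b]$ contains the relevant network eigenvalues. This constant comes from gain-margin optimization \cite{kt}, and periodic control does not improve it for a single unstable pole \cite{wcjg}. Related bounds limit the convergence rates of time-invariant algorithms that track a minimizer with a finite-order model \cite{wps,vsb}.

In parallel, data-rate theorems compare the entropy of a finite-dimensional system with the capacity of a channel. The channel may be digital \cite{nair,liberzon}, noisy \cite{bmf,wan}, or subject to norm-bounded uncertainty \cite{qiu}. All these results begin with a state-space model of the source. A general target class has no such model and no eigenvalues. It may reveal new degrees of freedom indefinitely, and its best description may change with the horizon.

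We prove an exact rate theorem for such classes. Throughout, the controllers are linear, identical, and fixed in advance. The network is undirected and fixed, measurements are noise-free, and error is measured in time-averaged mean square, uniformly over the class. Our contributions are the following.
\begin{enumerate}
\item For every class $\K$ of continuous targets, the infimal update rate for tracking on all weighted networks with spectrum in $[a,b]$ is
\[
\nu(\K)=h(\K)/R(a,b).
\]
The entropy $h(\K)$ is defined without reference to controllers, causality, or networks. Thus an exact real number measured through the unknown network is worth $R$ nats to a linear controller. A two-sided version holds at nonzero accuracy.
\item One finite-rate controller tracks $\K$ for all spectral bounds if and only if $h(\K)=0$. In that case its rate can be zero.
\item The dependence on connectivity persists for unweighted graphs of bounded degree. Moreover, no linear continuous-time loop with finite noise amplification tracks a class of infinite entropy.
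\end{enumerate}

Several ingredients are borrowed. The log-determinant is the Gaussian information gain of estimation and learning theory \cite{duncan,seeger}. Updating when a determinant has grown by a fixed factor is used for linear bandits \cite{abbasi}. Our estimator is of $H_\infty$ type \cite{hassibi}. Chebyshev polynomials are a standard way to precondition a network \cite{scaman}, and signaling through the plant is a classical device of decentralized control \cite{kobayashi}. The new steps are to extract a model of the target class from an arbitrary controller, and to turn unrelated finite-horizon models into one causal controller with no loss of rate.

Section~II collects notation and tools, Section~III states the problem, and Section~IV defines the entropy. Section~V constructs the controller and Section~VI analyzes it. Section~VII proves the lower bound and the rate formula. Section~VIII computes examples, and Section~IX concludes.

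\section{Preliminaries}

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and $|v|_Z^2=v^TZv$. We write $\|\cdot\|_T$ and $\ip{\cdot}{\cdot}$ for the norm and inner product of the real space $L^2[0,T]$. Functions on a shorter interval are extended by zero. Logarithms are natural, $[s]_+=\max\{s,0\}$, and $\inf\emptyset=\infty$.

A \emph{model} on $[0,T]$ is a positive semidefinite trace-class operator $\Sigma$ on $L^2[0,T]$. Its \emph{complexity} and its \emph{misfit} to a function $f$ are
\[
H(\Sigma)\triangleq\tfrac12\log\det(I+\Sigma),\qquad
M(\Sigma,f)\triangleq\ip{f}{(I+\Sigma)^{-1}f}.
\]
For a set $\K$ of functions, $M(\Sigma,\K)\triangleq\sup_{f\in\K}M(\Sigma,f)$.

\subsection{Auxiliary lemmas}
Both lemmas are classical. We include short proofs.

\begin{lemm}\label{lem:poly}
Let $0<a<b$.
\begin{enumerate}[(i)]
\item For each $m\geq1$ there is a real polynomial $P$ of degree $m$ with $P(0)=1$ and $|P|\leq2\exp(-mR)$ on $[a,b]$.
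\item There is a probability measure $\mu$ on $[a,b]$ such that $\int\log|p|\,d\mu\geq-R\deg p$ for every polynomial $p$ with $p(0)=1$.
\end{enumerate}
\end{lemm}
\begin{IEEEproof}
Note that $\cosh R=(b+a)/(b-a)$. For (i), evaluate the $m$th Chebyshev polynomial at $(b+a-2\lambda)/(b-a)$ and divide by $\cosh mR$. For (ii), let $\mu$ be the law of $\lambda$ when
\[
1/\lambda=\tfrac14(1/a-1/b)(2\cosh R+2\cos\vartheta)
\]
and $\vartheta$ is uniform on $[0,2\pi]$. By Jensen's formula, $\log|2\cos\vartheta+u+1/u|$ has mean $\big|\log|u|\big|$ for complex $u\neq0$. This mean is nonnegative, and it equals $R$ for $u=\exp R$. Hence each factor $1-z\lambda=(1/\lambda-z)/(1/\lambda)$ of $p$ contributes at least $-R$.
\end{IEEEproof}

\begin{lemm}\label{lem:model}
Let $\Sigma,\Sigma'$ be models on $[0,T]$.
\begin{enumerate}[(i)]
\item If $\Sigma=\Phi\Phi^*$, then $M(\Sigma,f)=\min_\theta\{|\theta|^2+\|f-\Phi\theta\|_T^2\}$, where $|\theta|$ is the Hilbert norm on the domain of $\Phi$.
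\item $H(\Sigma+\Sigma')\leq H(\Sigma)+H(\Sigma')$ and $M(\Sigma+\Sigma',f)\leq M(\Sigma,f)$.
\item $\det[\ip{f_i}{f_j}]_{i,j\leq D}\leq\exp(2H(\Sigma))\prod_{j\leq D}M(\Sigma,f_j)$.
\end{enumerate}
\end{lemm}
\begin{IEEEproof}
Put $W=(I+\Sigma)^{-1}\preceq I$. Part (i) follows by completing the square. Part (ii) follows from $H(\Sigma+\Sigma')=H(\Sigma)+H(\Sigma'^{1/2}W\Sigma'^{1/2})$ and monotonicity of the inverse. For (iii), the min--max principle shows that the compression of $W$ to the span of the $f_j$ has determinant at least $\exp(-2H(\Sigma))$. Now apply Hadamard's inequality to $[\ip{f_i}{Wf_j}]$.
\end{IEEEproof}

\section{Problem Formulation}

We use the network of \cite{chen}, with weights allowed. Agents $\dot x_i=u_i$, $i=1,\dots,n$, are joined by a connected undirected graph with Laplacian $L$. The target-access weights $a_{i0}\geq0$ are not all zero, and $A_0=\operatorname{diag}(a_{10},\dots,a_{n0})$. The eigenvalues $0<\lambda_1\leq\dots\leq\lambda_n$ of $L+A_0$ form the \emph{spectrum} of the network. The prescribed displacements are consistent, with offset vector $\bar d$. For a target $x_0$, set
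\[
e=x-\mathbf 1x_0-\bar d,\qquad\sigma=(L+A_0)e.
\]
Agent $i$ obtains $\sigma_i$ from relative measurements.

\begin{defin}[Controller]
A controller consists of instants $0\leq t_1\leq t_2\leq\cdots$, finitely many in each bounded interval, finite signed measures $w_k$ on $[0,t_k]$, and locally integrable gains $g_k$. These data are fixed in advance and common to all agents. Agent $i$ applies
\begin{align}
\xi_{ik}=\int_{[0,t_k]}\sigma_i\,dw_k,\qquad
u_i(t)=\sum_{k:\,t_k<t}g_k(t)\,\xi_{ik}.
\label{eq:controller}
\end{align}
The activation of $\xi_{ik}$ is an \emph{update}. With $q(T)=\#\{k:t_k<T\}$, the \emph{rate} is $\limsup_{T\to\infty}q(T)/T$.
\end{defin}

Point masses $w_k$ give every linear sampled-data controller that starts at rest. Its sampling may be irregular, its coefficients time-varying, and its order unbounded. General $w_k$ allow any linear filtering before sampling. The rate counts the scalars passed from sensing to actuation, and it does not limit memory.

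Let $\K$ be a nonempty set of continuous functions on $[0,\infty)$, and let $0<a<b$. A controller \emph{tracks $\K$ on $[a,b]$ with accuracy $\varepsilon\geq0$} if
\begin{align}
\limsup_{T\to\infty}\ \sup\ \frac1{nT}\int_0^T|e(t)|^2dt\leq\varepsilon^2.
\label{eq:tracking}
\end{align}
The supremum is over $x_0\in\K$, networks of any size with spectrum in $[a,b]$, and initial states with $|x(0)-\bar d|^2\leq n$. For $\varepsilon=0$ we simply say that it \emph{tracks} $\K$. By linearity, the averaged error then vanishes for each initial state and each target in the span of $\K$.

\begin{probl}
Find the infimum $\nu(\K,\varepsilon)$ of the rates of controllers that track $\K$ on $[a,b]$ with accuracy $\varepsilon$, and in particular $\nu(\K)\triangleq\nu(\K,0)$. Decide when one finite-rate controller tracks $\K$ on every $[a,b]$.
\end{probl}

The problem reduces to a scalar loop. Put $c_k(t)=\int_{t_k}^tg_k$ for $t>t_k$ and $c_k(t)=0$ otherwise. For a gain $\lambda$ and a continuous $f$, define
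\begin{align}
y=\sum_kc_k\xi_k,\qquad\xi_k=\lambda\int(y-f)\,dw_k,\qquad e_\lambda[f]=y-f.
\label{eq:scalar}
\end{align}
Since $\int c_l\,dw_k=0$ for $l\geq k$, these equations determine the $\xi_k$ recursively.

\begin{lemm}\label{lem:scalar}
If a controller tracks $\K$ on $[a,b]$ with accuracy $\varepsilon$, then
\begin{align}
\limsup_{T\to\infty}\ \sup_{\lambda\in[a,b],\,f\in\K}T^{-1}\|e_\lambda[f]\|_T^2\leq\varepsilon^2.
\label{eq:scalartrack}
\end{align}
If \eqref{eq:scalartrack} holds for $\K\cup\{1\}$, then the controller tracks $\K$ on $[a,b]$ with accuracy $2\varepsilon$.
\end{lemm}
\begin{IEEEproof}
Let $z_j$ be orthonormal eigenvectors of $L+A_0$. Projecting \eqref{eq:controller} on $z_j$ gives
\begin{align}
z_j^Te=(z_j^T\mathbf 1)\,e_{\lambda_j}[x_0]-z_j^T(x(0)-\bar d)\,e_{\lambda_j}[1].
\label{eq:modal}
\end{align}
For the first claim, take $n=1$, $a_{10}=\lambda$, and $x(0)=\bar d$. For the second, square \eqref{eq:modal}, integrate, and sum over $j$.
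\end{IEEEproof}

\section{Entropy}

A vector of functions $\phi$ gives a model $\Sigma=\Phi\Phi^*$ through $\Phi\theta=\phi^T\theta$. By Lemma~\ref{lem:model}(i), a small misfit means that $f$ is close to $\phi^T\theta$ for a moderate $\theta$. The complexity is $\frac12\log\det(I+\int_0^T\phi\phi^T)$. This leads to the following definition.

\begin{defin}[Entropy]
Let $h(\K,\varepsilon)$ be the infimum of $\limsup_{T\to\infty}H(\Sigma_T)/T$ over all families of models $\Sigma_T$ on $[0,T]$ such that
\[
\limsup_{T\to\infty}M(\Sigma_T,\K)/T\leq\varepsilon^2.
\]
The \emph{entropy} of $\K$ is $h(\K)\triangleq h(\K,0)\in[0,\infty]$.
\end{defin}

If $h(\K,\varepsilon)<\infty$, then $\K$ is bounded in every $L^2[0,T]$. Adding the model with $\phi=1$ costs complexity at most $\frac12\log(1+T)$, so $h(\K\cup\{1\},\varepsilon)=h(\K,\varepsilon)$.

Models for different horizons need not be related. A controller that changes its model could therefore waste all its earlier updates. The next lemma removes this difficulty at no cost in complexity.

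\begin{lemm}\label{lem:compatible}
Let $0<\eta\leq1$ and $T_k=(1+\eta)^k$ for $k\geq0$. Let $\Sigma_k^\circ$ be models on $[0,T_k]$ with $\limsup_k M(\Sigma_k^\circ,\K)/T_k\leq\varepsilon^2$. Then there are finite-rank models $\Sigma_k$ on $[0,T_k]$ such that
\begin{gather}
H(\Sigma_k)\leq H(\Sigma_k^\circ),\qquad
\limsup_kM(\Sigma_k,\K)/T_k\leq4\varepsilon^2,
\label{eq:comp1}\\
\ip{\ell}{(I+\Sigma_k)\ell}\leq11\ip{\ell}{(I+\Sigma_{k+1})\ell}
\quad\text{for all }\ell\in L^2[0,T_k].
\label{eq:comp2}
\end{gather}
\end{lemm}
\begin{IEEEproof}
For $f\in L^2[0,T_k]$, define
\[
Q_k(f)=\inf\Big\{\sum_{j\geq k}4^{k-j}M(\Sigma_j^\circ,g):
g\in L^2_{\rm loc}[0,\infty),\ g=f\text{ on }[0,T_k]\Big\}.
\]
A quotient of a nonnegative quadratic form is again one, so we may regard $Q_k$ as an operator. Keeping only the first term, and extending $f$ by zero, give respectively
\[
(I+\Sigma_k^\circ)^{-1}\preceq Q_k\preceq\tfrac43I.
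\]
By the min--max principle, the spectrum of $Q_k$ below $1/2$ consists of finitely many eigenvalues. Each is at least the corresponding eigenvalue of $(I+\Sigma_k^\circ)^{-1}$.

Obtain $W_k$ from $Q_k$ by replacing all spectral values in $[1/2,4/3]$ with $1$, and set $\Sigma_k=W_k^{-1}-I$. This is a finite-rank model with $H(\Sigma_k)\leq H(\Sigma_k^\circ)$, and $\frac34Q_k\preceq W_k\preceq2Q_k$. Hence
\[
M(\Sigma_k,\K)\leq2\sum_{j\geq k}4^{k-j}M(\Sigma_j^\circ,\K).
\]
Since $T_j\leq2^{j-k}T_k$, this proves \eqref{eq:comp1}.

Next, let $g$ range over the extensions of $f\in L^2[0,T_k]$ to $[0,T_{k+1}]$. Then
\[
\inf_g\ip{g}{W_{k+1}g}\leq2\inf_gQ_{k+1}(g)\leq8Q_k(f)\leq11\ip{f}{W_kf}.
\]
For $\ell\in L^2[0,T_k]$ it follows that
\[
\ip{\ell}{W_{k+1}^{-1}\ell}
=\sup_g\{2\ip{\ell}{g}-\ip{g}{W_{k+1}g}\}
\geq\sup_f\{2\ip{\ell}{f}-11\ip{f}{W_kf}\}
=\tfrac1{11}\ip{\ell}{W_k^{-1}\ell}.
\]
\end{IEEEproof}

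\section{Algorithm}

The controller has three parts. An offline rule selects a sparse orthonormal sequence of test functions. For each test function, a query of $m$ updates estimates its inner product with the target. An estimator then converts the answers into motion.

Fix $0<\eta\leq1$ and models as in Lemma~\ref{lem:compatible}. Write $\Sigma_k=\Phi_k\Phi_k^*$, where $\Phi_k\theta=\phi_k^T\theta$ and $\phi_k$ has finitely many components. Choose $\Lambda$ with $\log\Lambda>3/\eta$, and set
\begin{align}
\delta^2=\frac{\eta}{864\Lambda},\qquad
m=\Big\lceil\frac{\log(2/\delta)}{R}\Big\rceil.
\label{eq:parameters}
\end{align}
Let $P(\lambda)=1-\sum_{l=1}^m\alpha_l\lambda^l$ be given by Lemma~\ref{lem:poly}(i), so that $|P|\leq\delta$ on $[a,b]$. An amplitude $\tau>0$ will be fixed in Section~VI.

Call $[T_{k-1},T_k)$ \emph{stage} $k$, with $T_{-1}=0$. Split stage $k$ into finitely many cells, on each of which $|\phi_k|^2$ and $|\phi_{k+1}|^2$ have integral at most $1/2$. Number all cells consecutively as $\mathcal I_r=[s_r,s_{r+1})$, $r\geq0$, and put $s_{-1}=0$. Then
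\begin{align}
\int_{s_{r-1}}^{s_{r+1}}|\phi_k|^2\leq1
\quad\text{if $\mathcal I_r$ lies in stage }k.
\label{eq:grid}
\end{align}
On stage $k$, choose a smooth $\tilde\phi_k$ that vanishes near all grid points and is within $L^2$ distance $1$ of $\phi_k$.

\emph{Test functions.} Process the cells in order. For a cell $\mathcal I_r$ in stage $k$, form
\[
\psi_j=\Phi_k^*\ell_j,\qquad\Omega=I+\sum_j\psi_j\psi_j^T
\]
from all functions $\ell_j$ selected so far, including those of earlier stages. Look for a unit function $\ell\in L^2[0,s_{r-1}]$, orthogonal to all of them, such that
\begin{align}
1+|\Phi_k^*\ell|^2_{\Omega^{-1}}>\Lambda.
\label{eq:trigger}
\end{align}
If one exists, append it, recompute $\Omega$, and repeat. Each addition multiplies $\det\Omega$ by more than $\Lambda$, whereas $\Omega\preceq I+\Phi_k^*\Phi_k$ by Bessel's inequality. The procedure therefore stops. Denote the final matrix by $\Omega_r$.

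\emph{Queries.} We omit the agent index and prescribe the displacement $y(t)=x_i(t)-x_i(0)$, so that $u_i=\dot y$. It is the sum of a main motion $\hat y$ and of signaling pulses.

The functions appended for $\mathcal I_r$ are queried one after another inside $\mathcal I_{r-1}$. Each query has $m$ distinct update instants. Between its $l$th and $(l+1)$th instants, choose a smooth compactly supported $\chi_l$ of unit norm. We require $\chi_l$ to be orthogonal to the components of $\phi_{k'}$ and $\tilde\phi_{k'}$, where $k'$ is the stage containing $\mathcal I_{r-1}$. These are finitely many linear constraints, so they can be met.

The query for $\ell_j$ first reads $\xi^{(1)}=\ip{\ell_j}{\sigma}$. For $l=1,\dots,m-1$, the agent adds the pulse $\tau\xi^{(l)}\chi_l$ to its motion and then reads $\xi^{(l+1)}=\ip{\chi_l}{\sigma}/\tau$. The answer is
\begin{align}
v_j=\ip{\ell_j}{y}-\sum_{l=1}^m\alpha_l\xi^{(l)}.
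\label{eq:answer}
\end{align}

\emph{Main motion.} For a cell $\mathcal I_r$ in stage $k$, let $J_r$ index the functions appended for that cell, and define
\begin{align}
Z_r&=\Omega_r-\frac1{2\Lambda}\int_{T_{k-1}}^{s_{r+1}}\phi_k\phi_k^T,\nonumber\\
\hat\theta_r&=\arg\min_\vartheta\Big\{|\vartheta-\hat\theta_{r-1}|^2_{Z_{r-1}}
+\sum_{j\in J_r}(v_j-\psi_j^T\vartheta)^2\Big\},
\label{eq:estimator}\\
\hat y&=\tilde\phi_k^T\hat\theta_r\quad\text{on }\mathcal I_r.\nonumber
\end{align}
At the first cell of each stage, use $I$ and $0$ in place of $Z_{r-1}$ and $\hat\theta_{r-1}$, and let $J_r$ index all functions selected so far. Old answers are thus reused without new updates. Lemma~\ref{lem:estimator} below shows that $Z_r\succ0$, so the minimizer is unique and linear in the answers.

By induction over time, $y$ is a linear combination of the values already read. Its coefficient functions are fixed and smooth, and each vanishes until the corresponding update. The algorithm therefore has the form \eqref{eq:controller}, with a smooth input.

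\section{Stability}

We first count the test functions and bound the estimation error. Let $N_k$ be the number of functions selected for the cells of stages $0,\dots,k$. Put $M_k=M(\Sigma_k,\K)$ and $\bar M_k=\sum_{i\leq k}M_i$.

\begin{lemm}\label{lem:count}
If $\limsup_kH(\Sigma_k)/T_k\leq h'<\infty$, then
\[
\limsup_k\frac{N_k}{T_k}\leq\frac{2h'}{\log\Lambda-3/\eta}.
\]
\end{lemm}
\begin{IEEEproof}
Set $D_k(N)=\log\det[\ip{\ell_i}{(I+\Sigma_k)\ell_j}]_{i,j\leq N}$. By orthonormality, this equals $\log\det\Omega$ for the model $\Sigma_k$ and the first $N$ test functions. Hence $D_k(N)\leq2H(\Sigma_k)$. From \eqref{eq:trigger} and \eqref{eq:comp2},
\begin{align*}
D_k(N_k)&\geq D_k(N_{k-1})+(N_k-N_{k-1})\log\Lambda,\\
D_k(N_{k-1})&\geq D_{k-1}(N_{k-1})-N_{k-1}\log11,
\end{align*}
where $N_{-1}=0$ and $D_k(0)=0$. Summing these inequalities gives
\[
N_k\log\Lambda\leq2H(\Sigma_k)+3\sum_{i<k}N_i.
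\]
Since $\sum_{i<k}T_i\leq T_k/\eta$ and $\log\Lambda>3/\eta$, induction shows that $N_k/T_k$ is bounded. Its limit superior $c$ then satisfies $c\log\Lambda\leq2h'+3c/\eta$.
\end{IEEEproof}

\begin{lemm}\label{lem:estimator}
We have $Z_r\succeq I/2$ for every $r$. Moreover, for $f\in\K$ and $d_j\triangleq v_j-\ip{\ell_j}{f}$,
\[
\int_{T_{k-1}}^{T_k}(\hat y-f)^2\leq36\Lambda\Big(M_k+\sum_{j\leq N_k}d_j^2\Big).
\]
\end{lemm}
\begin{IEEEproof}
Consider a cell $\mathcal I_r$ in stage $k$. Let $\Pi$ project onto the orthogonal complement of the selected functions in $L^2[0,s_{r-1}]$. When the selection stops, $\|\Omega_r^{-1/2}\Phi_k^*\Pi\|^2\leq\Lambda-1$. Equivalently,
\[
\int_0^{s_{r-1}}\phi_k\phi_k^T-(\Omega_r-I)=\Phi_k^*\Pi\Phi_k\preceq(\Lambda-1)\Omega_r.
\]
With \eqref{eq:grid}, this gives $\int_0^{s_{r+1}}\phi_k\phi_k^T\preceq\Lambda\Omega_r$. Thus $Z_r\succeq\Omega_r/2\succeq I/2$.

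Let $\theta$ attain the minimum in Lemma~\ref{lem:model}(i) for $\Sigma_k$ and $f$. The objective in \eqref{eq:estimator} has a nonnegative minimum, and the matrix of its quadratic part is
\[
Z_{r-1}+\sum_{j\in J_r}\psi_j\psi_j^T=Z_r+\frac1{2\Lambda}\int_{\mathcal I_r}\phi_k\phi_k^T.
\]
Evaluating the objective at $\theta$ therefore yields
\[
|\theta-\hat\theta_r|^2_{Z_r}+\frac1{2\Lambda}\int_{\mathcal I_r}\big(\phi_k^T(\theta-\hat\theta_r)\big)^2
\leq|\theta-\hat\theta_{r-1}|^2_{Z_{r-1}}+\sum_{j\in J_r}(v_j-\psi_j^T\theta)^2.
\]
Here $v_j-\psi_j^T\theta=\ip{\ell_j}{f-\Phi_k\theta}+d_j$. Put $U=M_k+\sum_{j\leq N_k}d_j^2$. Telescoping from the start of the stage and using Bessel's inequality, we bound the accumulated right side by
\[
|\theta|^2+2\|f-\Phi_k\theta\|_{T_k}^2+2\sum_{j\leq N_k}d_j^2\leq2U.
\]
Consequently $|\theta-\hat\theta_r|^2\leq4U$ and $|\hat\theta_r|\leq3\sqrt U$ throughout the stage, and
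\[
\sum_r\int_{\mathcal I_r}\big(\phi_k^T(\theta-\hat\theta_r)\big)^2\leq4\Lambda U,
\]
where the sum runs over its cells. Finally,
\[
\hat y-f=(\tilde\phi_k-\phi_k)^T\hat\theta_r+\phi_k^T(\hat\theta_r-\theta)+(\phi_k^T\theta-f).
\]
The three terms have norms at most $3\sqrt U$, $2\sqrt{\Lambda U}$, and $\sqrt U$ on the stage. Their sum is at most $6\sqrt{\Lambda U}$.
\end{IEEEproof}

The answer errors $d_j$ depend on the tracking error itself. The next theorem closes this loop by a small-gain argument.

\begin{theor}\label{th:direct}
The following statements hold.
\begin{enumerate}[(i)]
\item For $0<a<b$ and $0<\eta\leq1$, there is $C=C(a,b,\eta)$ such that
\[
\nu(\K,C\varepsilon)\leq(1+\eta)^3h(\K,\varepsilon)/R
\]
for every $\K$ and every $\varepsilon\geq0$.
\item If $h(\K)=0$, then one controller with $q(T)=o(T)$ tracks $\K$ on every $[a,b]$.
\end{enumerate}
\end{theor}
\begin{IEEEproof}
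We may assume that $1\in\K$.

\emph{(i)} Suppose $h(\K,\varepsilon)<h'<\infty$. Lemma~\ref{lem:compatible} provides models satisfying \eqref{eq:comp1}, \eqref{eq:comp2}, and $\limsup_k H(\Sigma_k)/T_k\leq h'$. By \eqref{eq:parameters}, $m=(\log\Lambda)/(2R)+O(1)$ as $\Lambda\to\infty$. We can therefore fix $\Lambda$, depending only on $\eta$ and $R$, such that
\[
\frac{2m}{\log\Lambda-3/\eta}\leq\frac{1+\eta}{R}.
\]
For $T_{k-1}<T\leq T_k$ and $k\geq1$, we have $q(T)\leq mN_{k+1}$ and $T_{k+1}\leq(1+\eta)^2T$. Lemma~\ref{lem:count} then bounds the rate by $(1+\eta)^3h'/R$.

We next bound the error in the scalar loop \eqref{eq:scalar}. Fix $\lambda\in[a,b]$ and $f\in\K$, so that $\sigma=\lambda(y-f)$. For the query of $\ell_j$, put
\[
\zeta_j=\ip{\ell_j}{y-f},\qquad\beta_j^2=\sum_{l<m}\ip{\chi_l}{f}^2.
\]
All pulses have disjoint supports and are orthogonal to $\hat y$. Hence $\ip{\chi_l}{y}=\tau\xi^{(l)}$, and
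\[
\xi^{(1)}=\lambda\zeta_j,\qquad
\xi^{(l+1)}=\lambda\xi^{(l)}-\lambda\ip{\chi_l}{f}/\tau.
\]
It follows that $\xi^{(l)}=\lambda^l\zeta_j-\tau^{-1}\sum_{i<l}\lambda^{l-i}\ip{\chi_i}{f}$. By \eqref{eq:answer}, $d_j=\zeta_j-\sum_l\alpha_l\xi^{(l)}$, in which the coefficient of $\zeta_j$ is $P(\lambda)$. Let $\pi_j=\tau^2\sum_{l<m}(\xi^{(l)})^2$ be the pulse energy of the query. For some $C_1=C_1(a,b,m)>0$ we obtain
\[
d_j^2\leq2\delta^2\zeta_j^2+C_1\beta_j^2/\tau^2,\qquad
\pi_j\leq C_1(\tau^2\zeta_j^2+\beta_j^2).
\]
Choose $\tau=\delta/\sqrt{C_1}$. Then, with $C_2=C_1+C_1/\tau^2$,
\begin{align}
d_j^2+\pi_j\leq3\delta^2\zeta_j^2+C_2\beta_j^2.
\label{eq:query}
\end{align}

Let $E_k=\|y-f\|_{T_k}^2$, and sum \eqref{eq:query} over the queries executed before $T_k$. These include all $j\leq N_k$. Bessel's inequality gives $\sum\zeta_j^2\leq E_k$. The functions $\chi_l$ in stage $i$ are orthonormal and orthogonal to the range of $\Phi_i$. By Lemma~\ref{lem:model}(i), they contribute at most $M_i$ to $\sum\beta_j^2$. Thus $\sum\beta_j^2\leq\bar M_k$. Adding the pulses to $\hat y$ and using Lemma~\ref{lem:estimator} and \eqref{eq:parameters}, we get
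\begin{align}
E_k-E_{k-1}\leq72\Lambda\big(M_k+3\delta^2E_k+C_2\bar M_k\big)
\leq\frac\eta4E_k+C_3\bar M_k,
\label{eq:smallgain}
\end{align}
where $C_3=72\Lambda(1+C_2)$ and $E_{-1}=0$. Since $(1-\eta/4)(1+\eta)\geq1+\eta/2$, for $k\geq1$ we have
\[
\frac{E_k}{T_k}\leq\frac1{1+\eta/2}\,\frac{E_{k-1}}{T_{k-1}}+\frac43C_3\frac{\bar M_k}{T_k}.
\]
These bounds are uniform in $\lambda$ and $f$. Also, \eqref{eq:comp1} gives $\limsup_k\bar M_k/T_k\leq8\varepsilon^2/\eta$. Hence
\[
\limsup_k\ \sup_{\lambda,f}E_k/T_k\leq32C_3\varepsilon^2/\eta^2.
\]
Passing to arbitrary horizons costs at most a factor of two. Lemma~\ref{lem:scalar} now gives accuracy $C\varepsilon$ with $C=16\sqrt{C_3}/\eta$. This constant is independent of $\K$, $\varepsilon$, and $h'$. Letting $h'\downarrow h(\K,\varepsilon)$ proves (i).

\emph{(ii)} For each $j$, some family of models satisfies $H(\Sigma_T)+M(\Sigma_T,\K)\leq T/j$ for all large $T$. Using these families on successive ranges of $T$ gives one family whose complexity and misfit are both $o(T)$. Apply Lemma~\ref{lem:compatible} with $\eta=1$, and take $\Lambda=100$. Then $\bar M_k=o(T_k)$, and $N_k=o(T_k)$ by Lemma~\ref{lem:count}.

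The test functions and the estimator do not depend on $[a,b]$. For queries executed in stage $k$, use the $m$, $P$, and $\tau$ belonging to $[1/i_k,i_k]$. Let $\bar m(i)$ and $\bar C(i)$ be the largest values of $m$ and $C_3$ over the intervals $[1/i',i']$ with integer $2\leq i'\leq i$. Choose nondecreasing integers $i_k\geq2$ that tend to infinity so slowly that
\[
\bar m(i_k)N_{k+1}+\bar C(i_k)\bar M_k=o(T_k).
\]
Then $q(T)=o(T)$.

Now fix $[a,b]$. All but finitely many queries use an interval containing $[a,b]$ and so satisfy \eqref{eq:query}. For the remaining ones, $d_j$ and the pulse amplitudes are polynomials in $\lambda$. Their coefficients are bounded linear functionals of $f$ on a fixed space $L^2[0,T]$. They are therefore bounded uniformly over $\lambda\in[a,b]$ and $f\in\K$. Thus \eqref{eq:smallgain} holds with $C_3\bar M_k$ replaced by $\bar C(i_k)\bar M_k+O(1)=o(T_k)$. The same recursion gives $\sup_{\lambda,f}E_k=o(T_k)$, and Lemma~\ref{lem:scalar} completes the proof.
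\end{IEEEproof}

\section{Insufficient Rates}

We now show that no controller does better. The next lemma says that every controller determines a model of all the targets it tracks, with complexity essentially at most $R$ per update.

\begin{lemm}\label{lem:converse}
For every controller, every $T>0$, and every $0<\gamma\leq1$, there is a model $\Sigma$ on $[0,T]$ such that
\[
H(\Sigma)\leq(R+\gamma/2)\,q(T),\qquad
M(\Sigma,f)\leq\gamma^{-1}\sup_{\lambda\in[a,b]}\|e_\lambda[f]\|_T^2
\]
for all continuous $f$.
\end{lemm}
\begin{IEEEproof}
Put $q=q(T)$. Define $\mathcal C\xi=\sum_{k\leq q}c_k\xi_k$ and $\mathcal Bf=(\int f\,dw_k)_{k\leq q}$. The $q\times q$ matrix $G=\mathcal B\mathcal C$ is strictly lower triangular. Solving \eqref{eq:scalar} on $[0,T]$ gives
\begin{align}
-e_\lambda[f]=f+\lambda\,\mathcal C(I-\lambda G)^{-1}\mathcal Bf.
\label{eq:lft}
\end{align}
Let $\mathcal V\subset C[0,T]$ be the range of $\mathcal C$, and let $\Pi$ be the orthogonal projection onto $\mathcal V$. With $\mu$ from Lemma~\ref{lem:poly}(ii), define the nonnegative quadratic forms
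\[
F(f)=\int\|\Pi e_\lambda[f]\|_T^2\,d\mu(\lambda),\qquad
F_{\mathcal V}(\varphi)=\inf\{F(f):f\in C[0,T],\ \Pi f=\varphi\}
\]
on $C[0,T]$ and $\mathcal V$, respectively. Let $\varphi_j$ be an orthonormal eigenbasis of $F_{\mathcal V}$, with eigenvalues $\omega_j$. There are at most $q$ of them. We claim that
\begin{align}
\prod_{j\in J}\omega_j\geq\exp(-2Rq)\quad\text{for every index set }J.
\label{eq:product}
\end{align}

To see this, choose any continuous $f_j$ with $\Pi f_j=\varphi_j$ for $j\in J$, and set
\[
p(\lambda)=\det[-\ip{\varphi_i}{e_\lambda[f_j]}]_{i,j\in J}.
\]
Let $X=[\ip{\varphi_i}{c_k}]$, and let $Y$ have columns $\mathcal Bf_j$. Since $\det(I-\lambda G)=1$, equation \eqref{eq:lft} gives
\[
p(\lambda)=\det\big(I+\lambda X(I-\lambda G)^{-1}Y\big)=\det(I_q-\lambda G+\lambda YX).
\]
Thus $p(0)=1$ and $\deg p\leq q$, whatever the size of $J$. Hadamard's inequality gives $|p(\lambda)|^2\leq\prod_{j\in J}\|\Pi e_\lambda[f_j]\|_T^2$. By Lemma~\ref{lem:poly}(ii) and Jensen's inequality,
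\[
-2Rq\leq\int\log|p|^2d\mu\leq\sum_{j\in J}\log F(f_j).
\]
Taking the infimum over each $f_j$ proves \eqref{eq:product}. In particular, every $\omega_j$ is positive.

Now let $\Sigma$ have eigenvectors $\varphi_j$ with eigenvalues $\gamma/\omega_j$, and let it vanish on $\mathcal V^\perp$. Applying \eqref{eq:product} to $J=\{j:\omega_j<1\}$ gives
\[
2H(\Sigma)\leq q\log(1+\gamma)+\sum_j[-\log\omega_j]_+\leq(\gamma+2R)q.
\]
By \eqref{eq:lft}, $(I-\Pi)e_\lambda[f]=-(I-\Pi)f$ for every $\lambda$. Therefore
\[
M(\Sigma,f)\leq\|(I-\Pi)f\|_T^2+\gamma^{-1}F_{\mathcal V}(\Pi f)
\leq\gamma^{-1}\int\|e_\lambda[f]\|_T^2\,d\mu.
\]
\end{IEEEproof}

Combining the two directions gives our main result.

\begin{theor}\label{th:main}
Let $\K$ be any nonempty class of continuous targets. For controllers \eqref{eq:controller} and the tracking criterion \eqref{eq:tracking}, the following statements hold.
\begin{enumerate}[(i)]
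\item For all $0<a<b$,
\[
\nu(\K)=\frac{h(\K)}{R(a,b)},
\]
including the case in which both sides are infinite.
\item For each $\eta>0$ there is $C=C(a,b,\eta)$, independent of $\K$, such that for all $\varepsilon\geq0$,
\[
h(\K,C\varepsilon)\leq(1+\eta)R\,\nu(\K,\varepsilon),\qquad
R\,\nu(\K,C\varepsilon)\leq(1+\eta)h(\K,\varepsilon).
\]
\item A single finite-rate controller tracks $\K$ on every $[a,b]$ if and only if $h(\K)=0$. It can then be chosen with $q(T)=o(T)$.
\end{enumerate}
\end{theor}
\begin{IEEEproof}
The first inequality in (ii) follows from Lemmas~\ref{lem:scalar} and~\ref{lem:converse} with $\gamma=\min\{1,2\eta R\}$. The second is Theorem~\ref{th:direct}(i) with a smaller $\eta$. Both $h$ and $\nu$ are nonincreasing in the accuracy parameter, so one constant serves for both. Setting $\varepsilon=0$ and letting $\eta\downarrow0$ proves (i).

Suppose that a controller of rate $\nu_0<\infty$ tracks $\K$ on every interval. Then (i) gives $h(\K)\leq\nu_0R(a,1)$, which tends to zero as $a\downarrow0$. The rest of (iii) is Theorem~\ref{th:direct}(ii).
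\end{IEEEproof}

\begin{rem}
Suppose that each update may also carry an explicit message through the network. That is, $\xi_{ik}$ gains the $i$th entry of $(L+A_0)$ applied to a fixed linear combination of earlier vectors $(\xi_{1l},\dots,\xi_{nl})^T$. This adds a strictly lower triangular matrix to $G$, and the proof of Lemma~\ref{lem:converse} is unchanged. Such messages do not lower the rate.
\end{rem}

\begin{rem}
The formula is the price of knowing only spectral bounds. If the eigenvalues of one network are known exactly, $P$ can vanish on all of them with a degree independent of $\Lambda$. The proof of Theorem~\ref{th:direct}(i) then gives arbitrarily small rates on that network for any class of finite entropy.
\end{rem}

Lemma~\ref{lem:scalar} used a freely chosen weight. The dependence on connectivity persists for the unweighted networks of \cite{chen}.

\begin{corol}
Let $0<a<1/6$. In \eqref{eq:tracking}, take the supremum over networks with all weights in $\{0,1\}$, degree at most $14$, and $\lambda_1\geq a$. The infimal rate for accuracy zero then lies between $h(\K)/R(a,1/6)$ and $h(\K)/R(a,29)$. It is therefore of order $h(\K)/\sqrt a$ as $a\downarrow0$.
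\end{corol}
\begin{IEEEproof}
These networks have spectrum in $[a,29]$, which gives the upper bound.

By \cite{lps}, there are arbitrarily large connected $14$-regular graphs with algebraic connectivity at least $14-2\sqrt{13}>6$. Give their nodes target access one at a time, starting from $\lambda_1=0$. Write a unit eigenvector for $\lambda_1$ as $z=\alpha\mathbf 1/\sqrt n+z'$ with $z'\perp\mathbf 1$. Then $6|z'|^2\leq\lambda_1\leq1$, so $\alpha^2\geq5/6$.

While fewer than half of the nodes have access, some node without access has $z_i^2\leq2/n$. Choosing it next raises $\lambda_1$ by at most $2/n$. Once at least half have access, $\lambda_1\geq1/6$. Otherwise $|z'|<1/6$, and we reach the contradiction $z^TA_0z\geq(|\alpha|/\sqrt2-1/6)^2>1/6$.

The resulting values of $\lambda_1$ are thus dense in $[a,1/6]$. For $x(0)=\bar d$, equation \eqref{eq:modal} gives $|e|^2/n\geq\frac56e_{\lambda_1}[x_0]^2$. Since $e_\lambda[f]$ is continuous in $\lambda$, tracking on these networks implies \eqref{eq:scalartrack} on $[a,1/6]$ with $\varepsilon=0$. Apply Lemma~\ref{lem:converse} and let $\gamma\downarrow0$.
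\end{IEEEproof}

Entropy also constrains controllers that act on their measurements continuously.

\begin{propo}
Suppose that one agent, under any linear controller, has closed-loop response $y(t)=\int_0^t\kappa(t,s)f(s)\,ds$ to the target $f$. Suppose that
\[
B\triangleq\limsup_{T\to\infty}\frac1T\int_0^T\!\!\int_0^t\kappa(t,s)^2\,ds\,dt<\infty
\]
and that $\sup_{f\in\K}\|y-f\|_T^2=o(T)$. Then $h(\K)\leq B/2$, and hence $\nu(\K)\leq B/(2R)$.
\end{propo}
\begin{IEEEproof}
Let $\mathcal T$ be the response operator on $L^2[0,T]$, and let $\omega_j$ be the eigenvalues of $W=(I-\mathcal T)^*(I-\mathcal T)$. If $\mathcal T$ is a strictly lower triangular matrix, then $\det W=1$ and $\tr(W-I)=\|\mathcal T\|_{\rm HS}^2$. In that case,
\[
\sum_j[-\log(4\omega_j)]_+\leq\sum_j(\omega_j-1-\log\omega_j)=\|\mathcal T\|_{\rm HS}^2.
\]
In general, approximate $\kappa$ in $L^2$ by step kernels supported below the diagonal blocks. By the min--max principle and Fatou's lemma, the inequality between the outer terms persists. The model defined by $(I+\Sigma)^{-1}=\min\{4W,I\}$ then has $2H(\Sigma)\leq\|\mathcal T\|_{\rm HS}^2$ and $M(\Sigma,f)\leq4\|y-f\|_T^2$.
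\end{IEEEproof}

Here $B$ is the mean output variance caused by unit white measurement noise. It is finite for each fixed-order controller of \cite{chen}. The proposition is the analogue, for arbitrary classes, of the bounds in \cite{bmf,wan}.

\section{Examples}

\begin{examp}[Exosystems and isolated maneuvers]
Let $f_1,\dots,f_d$ be the standard real solution basis of a linear constant-coefficient equation with characteristic roots $\varsigma_j$. Let $\K=\{\sum\theta_jf_j:|\theta|\leq1\}$. Then $h(\K)=h_+\triangleq\sum_j[\operatorname{Re}\varsigma_j]_+$.

Indeed, the model $\phi=(f_j)$ has misfit at most $1$. Its complexity is at most $h_+T+O(\log T)$ by Hadamard's inequality. Conversely, the exponentially growing modes span a shift-invariant space on which a shift by $t$ has determinant $\exp(h_+t)$. Their Gram determinant on $[T-1,T]$, and hence on $[0,T]$, is at least $c\exp(2h_+T)$ with $c>0$. Lemma~\ref{lem:model}(iii) gives $h(\K)\geq h_+$. Thus the threshold of \cite{gu} cannot be improved for this tracking problem by irregular sampling, generalized samplers and holds, or growing order.

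For a class of infinite dimension, let $f_k$ be continuous and supported in $[k^2,k^2+1]$, with norm $\exp(2ck)$ for some $c>0$. Take $\K=\{\sum_k\theta_kf_k:|\theta_k|\leq1\}$. Only $\sqrt T+O(1)$ of these maneuvers begin by time $T$, and $\sum_{k\leq\sqrt T}2ck=cT+o(T)$. The same two estimates give $h(\K)=c$, so $\nu(\K)=c/R$.
\end{examp}

\begin{examp}[Unknown frequencies]
Let $\mathcal F\subset(0,\infty)$ be nonempty and compact, with Lebesgue measure $|\mathcal F|$. Let $\K=\{\cos(\omega t+\vartheta):\omega\in\mathcal F,\ \vartheta\in\mathbb R\}$. Then $h(\K)=0$ if $|\mathcal F|=0$, and $h(\K)=\infty$ otherwise.

Let $\mathcal P_{\mathcal F}$ be the compression to $[0,T]$ of the Fourier projection onto $\pm\mathcal F$. It satisfies $0\preceq\mathcal P_{\mathcal F}\preceq I$ and has trace $|\mathcal F|T/\pi$.

Suppose that $|\mathcal F|>0$, and put $W=(I+\Sigma)^{-1}$ for any model $\Sigma$. Averaging the misfit over $\omega$ and $\vartheta$ gives $\tr(W\mathcal P_{\mathcal F})\leq(2|\mathcal F|/\pi)M(\Sigma,\K)$. By Jensen's inequality,
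\[
2H(\Sigma)\geq-\tr(\mathcal P_{\mathcal F}\log W)\geq\frac{|\mathcal F|T}{\pi}\log\frac{T}{2M(\Sigma,\K)}.
\]
Misfit $o(T)$ therefore forces $H(\Sigma)/T\to\infty$.

Suppose that $|\mathcal F|=0$. Let $\mathcal F_T$ be the $T^{-1/2}$-neighborhood of $\mathcal F$, so that $\rho\triangleq|\mathcal F_T|^{1/2}\to0$. The model $\Sigma=\mathcal P_{\mathcal F_T}/\rho$ has $2H(\Sigma)\leq\tr\Sigma=\rho T/\pi$. A target truncated to $[0,T]$ has Fourier energy $O(\sqrt T)$ outside $\pm\mathcal F_T$. In Lemma~\ref{lem:model}(i), take $\theta$ to be $\sqrt\rho$ times this truncation. This gives misfit at most $\rho T+O(\sqrt T)=o(T)$.
\end{examp}

\begin{examp}[A vanishing derivative]
Fix $d\geq1$ and a bounded measurable function $r(t)\to0$. Let $\K$ consist of all $f\in C^d$ with $|f^{(d)}|\leq r$ and $|f^{(j)}(0)|\leq1$ for $j<d$. Such targets are the ones treated in \cite{chen}. We show that $h(\K)=0$.

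Let $V$ be integration on $L^2[0,T]$. Its singular values are $T/(\pi(j-\frac12))\leq T/j$. Add $\gamma^{2d}V^d(V^*)^d$ to the model $\phi=(1,t,\dots,t^{d-1})$. By Taylor's formula, the misfit is at most $d+\gamma^{-2d}\|r\|_T^2$. By Horn's inequality \cite{simon}, the singular values of $V^d$ are weakly log-majorized by the $d$th powers of those of $V$. The complexity is therefore at most
\[
\tfrac12\sum_{j\geq1}\log\big(1+(\gamma T/j)^{2d}\big)+O(\log T)=O(\gamma T+\log T).
\]
Letting $\gamma\to0$ slowly with $T$ makes both quantities $o(T)$.
\end{examp}

\begin{examp}[Countably many classes]
If $h(\K_j)=0$ for all $j\geq1$, then $h(\bigcup_j\rho_j\K_j)=0$ for suitable $\rho_j\in(0,1]$.

To see this, choose models for $\K_j$ whose complexity and misfit sum to $o(T)$. Choose $S_j\uparrow\infty$ so that this sum is at most $2^{-j}T$ for $T\geq S_j$. Choose $\rho_j$ so that $\rho_j\|f\|_{S_j}\leq1$ on $\K_j$. At horizon $T$, add the models with $S_j\leq T$. The omitted classes have misfit at most $1$. Lemma~\ref{lem:model}(ii) and dominated convergence make the total complexity and misfit $o(T)$.

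By Theorem~\ref{th:main}(iii), one controller with $o(T)$ updates then drives the averaged error to zero on every network, for each target in the span of all the $\K_j$. This span can contain the polynomials of all degrees together with all sinusoids whose frequencies lie in a given Cantor set of measure zero.
\end{examp}

\section{Conclusion}

We determined the update rate that identical linear controllers need in order to track an arbitrary target class on networks known only through spectral bounds. The rate is the entropy of the class divided by $R(a,b)$. Zero entropy is exactly the condition for one finite-rate controller to serve all networks.

The results concern time-averaged error, and we do not claim the pointwise convergence requested in \cite{chen}. The construction may use large gains and the whole past record of $\sigma_i$. Controllers whose structure depends on the data, such as the monitor-based switching of \cite{chen}, are nonlinear and are not covered by the lower bound. Finding the corresponding rate with measurement noise or limited memory remains open.

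\end{document}
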